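# A simultaneous Ekeland variational principle on ordered spaces and its converses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekeland's principle makes one minimization problem solvable by a small Lipschitz perturbation. We study when a single perturbation does this for every member of a family of lower semicontinuous, bounded below functions on a complete metric space. A quantitative form of lower separability is shown to be sufficient and, for hereditarily lower-separable value sets that are lower bounded and stable under adding nonnegative constants, also necessary. Over a separable metric parameter space, the principle holds for all equicontinuous families if and only if that space has the Menger property. For a closed convex cone in a Banach space, it holds for the linear scalarizations of all bounded, scalarly lower semicontinuous objectives if and only if the positive polar cone is locally compact in norm. Otherwise it fails even for a continuous affine objective. For solid cones, the same condition decides whether the upper image can always be made closed. For convex families with totally bounded range, the perturbation can be taken to be a small multiple of the distance to a compact convex set.

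**Keywords.** Ekeland variational principle, Bishop–Phelps lemma, lower separability, scalarization, domination property, Menger property, vector optimization, set-valued optimization.

**Mathematics subject classification.** 58E30, 46N10, 90C29, 54D20.

## 1 Introduction

A vector optimization problem is really a family of scalar problems, one for each weight or reference point that a decision maker may choose. Without compactness none of them need have a solution, and the standard remedy is the Ekeland variational principle [7]. Its vector and set-valued versions follow from ordering theorems of Bishop–Phelps and Brézis–Browder type [1, 3], and they are now available in great generality (see [8, 11, 13, 14, 19] and the references therein). They produce one minimal solution of a perturbed problem, and a different solution requires a different perturbation. However, to solve a vector problem in the sense of [12, 15] one needs enough minimal solutions *of the same problem* to generate its whole upper image.

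Our starting point is the work of Flores-Bazán, Gutiérrez and Novo [8]. Their existence theorems rest on a countability condition on the ordered range, the lower separability of Zhu and Li [27]. Their Bishop–Phelps lemma [8, Corollary 5.2] assumes that all positive functionals are bounded below, but does not address their attainment. They also observe that hypotheses on the cone can be traded against hypotheses on the set [8, Remark 5.3]. This suggests a question. *Under which condition on the ordered range does one small perturbation make all the scalarizations attain their infima?*

Some nearby results are known. For countably many functions one can intersect the residual sets given by the Deville–Godefroy–Zizler method [5]. Topalova and Zlateva treat convergent sequences of functions [23] and generic values of a parameter [24]. The parametric principles of [6, 10, 25] cover every value of the parameter under convexity assumptions, but their perturbation depends on it. Zaslavski [26] proves existence for generic vector objectives. We know of no earlier necessary and sufficient condition.

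Our answer is lower separability with a rate. One sequence of values, with one sequence of small tolerances tending to zero, must approximate the infimum in every coordinate. If this holds after each bounded Lipschitz perturbation, then a single perturbation makes all the problems well-posed (Theorem 4.1). The condition cannot be weakened. Among lower bounded value sets that are stable under adding nonnegative constants and whose subsets are lower-separable, it characterizes the principle (Theorem 4.2).

The condition can be computed in the main settings. Throughout, the scalar functions involved are lower semicontinuous and bounded below.

- Over a separable metric parameter space, the principle holds for all equicontinuous families exactly when the space is Menger (Corollary 4.1).
- For a closed convex cone $D$ in a Banach space, it holds for the linear scalarizations of all bounded objectives exactly when $D^+$ is locally compact in norm. Otherwise it fails for a continuous affine objective on a closed bounded convex subset of $\ell_1$ (Theorem 6.1).
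- For a solid closed convex cone, the same condition is equivalent to a variational principle for the whole upper image, which after perturbation is closed and generated by minimal solutions (Theorem 6.2).
- If the values lie in a weakly compact set that can be covered by small balls with radii tending to zero, then no condition on the cone is needed (Theorem 6.3).

For convex families with totally bounded range we prove more. The vertex in the Bishop–Phelps lemma can be replaced by one compact convex set that serves the whole family, with essentially the classical constants (Theorem 5.1).

The paper is organized as follows. Section 2 fixes the terminology and gives a lemma on biorthogonal sequences. Section 3 introduces the separability condition. Section 4 proves the simultaneous principle and its converse. Section 5 deals with convex families, and Section 6 with vector and set-valued problems.

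## 2 Notations and preliminaries

Linear spaces are real, metric spaces are nonempty, and $\mathbb N=\{1,2,\dots\}$. We abbreviate lower semicontinuous by lsc.

For a nonempty set $P$, we order $\mathbb R^P$ pointwise and identify numbers with constant functions. A nonempty set $\mathcal B\subset\mathbb R^P$ is *lower bounded* if its pointwise infimum $\inf\mathcal B$ is finite everywhere. The coordinates of a mapping $F:X\to\mathbb R^P$ are $F_p(x):=F(x)(p)$.

Let $(X,d)$ be a metric space. A function $g:X\to\mathbb R$ is *$\varepsilon$-small* if it is $\varepsilon$-Lipschitz and $|g|\le\varepsilon$. A bounded below function is *well-posed* if each minimizing sequence has a subsequence converging to a minimizer. Its set of minimizers is then nonempty and compact.

We call $F:X\to\mathbb R^P$ *admissible* if $X$ is complete and every $F_p$ is lsc and bounded below. We say that $F$ satisfies the *simultaneous principle* if for each $\varepsilon>0$ there is an $\varepsilon$-small $g$ such that $F_p+g$ attains its infimum for every $p\in P$.

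A countable family $(\beta_k)$ of positive numbers is *$\varepsilon$-null* if $\beta_k\le\varepsilon$ for all $k$ and only finitely many $\beta_k$ exceed any given positive number. Repeating each member finitely many times preserves this property. If the $m$-th of a sequence of families is $(\varepsilon/m)$-null, then their union is $\varepsilon$-null. A finite $\varepsilon$-null family can always be extended to an infinite one.

**Definition 2.1.**

(a) A pseudometric space is *null-coverable* if, for each $\varepsilon>0$, it is covered by countably many open balls whose radii form an $\varepsilon$-null family.

(b) A topological space is *Menger* if, for each sequence $(\mathcal U_m)$ of open covers, there are finite families $\mathcal V_m\subset\mathcal U_m$ such that $\bigcup_m\mathcal V_m$ is a cover.

Covering properties of this kind go back to Menger and Hurewicz (see [9, 16]). A countable union of totally bounded sets is null-coverable.

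For a Banach space $Y$ and a closed convex cone $D\subset Y$, we write $D^+=\{\xi\in Y^*:\xi\ge0\text{ on }D\}$, and $B_{Y^*}$ is the closed dual unit ball.

**Lemma 2.1.** *Let $\Lambda\subset Y^*$ be weak\* compact and not norm compact. Then there are $\xi_\infty,\xi_0,\xi_1,\ldots\in\Lambda$ and a bounded sequence $y_0,y_1,\ldots$ in $Y$ such that $\xi_m(y_n)=\delta_{mn}$ and $\xi_\infty(y_n)=0$ for all integers $m,n\ge0$.*

*Proof.* There are $\theta>0$ and a sequence $(\zeta_i)\subset\Lambda$ with mutual distances at least $4\theta$. Only finitely many $\zeta_i$ lie within distance $\theta$ of a given finite-dimensional subspace, since bounded subsets of that subspace are totally bounded. Let $\xi_\infty$ be a weak\* cluster point of $(\zeta_i)$.

Suppose that $\xi_k\in\Lambda$ and $z_k\in\ker\xi_\infty$ have been chosen for $k<n$, and put $E_n=\operatorname{span}\{\xi_\infty,\xi_0,\dots,\xi_{n-1}\}$. Choose $\xi_n$ among the $\zeta_i$ with
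$$d(\xi_n,E_n)>\theta,\qquad |\xi_n(z_k)|\le2^{-n-1}\quad(k<n).$$
The norm of $\xi_n$ on the common kernel of $E_n$ is $d(\xi_n,E_n)$. So this kernel contains a vector $z_n$ with $\xi_n(z_n)=1$ and $\|z_n\|\le1/\theta$.

Let $(e_n)_{n\ge0}$ be the unit vectors of $\ell_1$. The operator on $\ell_1$ given by $Se_n=(\xi_m(z_n))_m$ satisfies $\|S-I\|\le1/2$, so it is invertible. The vectors $y_n=\sum_k(S^{-1}e_n)_k\,z_k$ have the required properties. $\square$

## 3 Null lower-separable sets

The lower separability of [8, 27] concerns totally ordered subsets. We need a version for arbitrary subsets, together with a quantitative strengthening.

**Definition 3.1.** Let $\mathcal B\subset\mathbb R^P$ be nonempty and lower bounded, and put $v=\inf\mathcal B$.

(a) $\mathcal B$ is *lower-separable* if some countable subset of $\mathcal B$ has infimum $v$.

(b) $\mathcal B$ is *null lower-separable* if for each $\varepsilon>0$ there are a sequence $(b_k)\subset\mathcal B$ and an $\varepsilon$-null sequence $(\beta_k)$ such that
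$$\forall p\in P\quad\exists k:\qquad b_k(p)<v(p)+\beta_k .$$

Property (b) implies (a), and both are unchanged when a constant is added to $\mathcal B$. Observe that (b) asks for only one good index for each $p$.

**Proposition 3.1.** *A nonempty lower bounded set $\mathcal B\subset\mathbb R^P$ is null lower-separable in each of the following cases.*

*(a) $P$ is a null-coverable pseudometric space and the members of $\mathcal B$ have a common Lipschitz constant $L$.*

*(b) $P$ is a Menger space and $\mathcal B$ is equicontinuous.*

*(c) $P=Y^*$ and $\mathcal B\subset A\times[-R,R]$, where $A\subset Y$ is weakly compact and null-coverable in norm. Here $(y,c)$ is identified with the function $\xi\mapsto\xi(y)+c$.*

*Proof.* Put $v=\inf\mathcal B$ and fix $\varepsilon>0$.

Part (a). Cover $P$ by balls $B(p_k,r_k)$ with an $\varepsilon/(2L+1)$-null family of radii. Choose $b_k\in\mathcal B$ with $b_k(p_k)<v(p_k)+r_k$. As $v$ is $L$-Lipschitz, $b_k<v+(2L+1)r_k$ on the $k$-th ball.

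Part (b). The function $v$ is continuous. Thus, for each $m$, the sets $\{p:b(p)<v(p)+\varepsilon/m\}$, $b\in\mathcal B$, form an open cover. Apply the Menger property, and give the tolerance $\varepsilon/m$ to the finitely many functions selected from the $m$-th cover.

Part (c). Norm $Y\times\mathbb R$ by $\|y\|+|c|$. The set $A\times[-R,R]$ is null-coverable, because $B(y,r)\times[-R,R]$ is covered by finitely many balls of radius $2r$. It contains the weak closure $W$ of $\mathcal B$, which is weakly compact.

For each $m$, cover $W$ by open balls $U_{m,k}$ that meet $W$ and whose radii $r_{m,k}$ form an $\varepsilon/(2m^2)$-null family. By Mazur's theorem, $U_{m,k}$ meets the convex hull of a finite set $\mathcal B_{m,k}\subset\mathcal B$.

Given $\xi\in Y^*$, take $m\ge\max\{1,\|\xi\|\}$. The functional $(\xi,1)$ attains its minimum $v(\xi)$ over $W$ in some $U_{m,k}$. Hence $b(\xi)<v(\xi)+2mr_{m,k}$ for some $b\in\mathcal B_{m,k}$. The tolerances $2mr_{m,k}$, assigned to the members of $\mathcal B_{m,k}$, form an $\varepsilon$-null family. $\square$

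**Remark 3.1.** A complete null-coverable space need not be $\sigma$-compact. For a finite or infinite set $s=\{k_1<k_2<\cdots\}\subset\mathbb N$, put $k_0=0$ and
$$c_s=\sum_i2^{-k_{i-1}}e_{k_i}\in\ell_2 .$$
The set $A$ of all $c_s$ is weakly compact, as a weakly continuous image of $2^{\mathbb N}$. The points with $s$ infinite form a norm closed subset homeomorphic to $\mathbb N^{\mathbb N}$, so $A$ is not $\sigma$-compact in norm.

Now fix $N$. All but finitely many $s$ have a first element $k\ge N$, and then $\|c_s-c_{s\cap[1,k]}\|<2^{1-k}$. For each $k$ there are at most $2^N$ such sets $s\cap[1,k]$. Since $N$ is arbitrary, $A$ is null-coverable.

## 4 A simultaneous Ekeland variational principle

**Assumptions (A1)** The mapping $F:X\to\mathbb R^P$ is admissible, and for each bounded Lipschitz function $h:X\to\mathbb R$ the set $\{F(x)+h(x):x\in X\}$ is null lower-separable.

**Theorem 4.1** (SIMULTANEOUS EKELAND VARIATIONAL PRINCIPLE). *Suppose that (A1) holds and let $\varepsilon>0$. Then there is an $\varepsilon$-small function $g$ such that $F_p+g$ is well-posed for every $p\in P$.*

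*Proof.* Put $\rho=\min\{d,1\}$. For each finite sequence $s$ of positive integers we define a bounded Lipschitz function $h_s$ and a number $\varepsilon_s>0$. We write $|s|$ for the length of $s$, and $sk$ for $s$ followed by $k$.

Start with $h_\emptyset=0$ and $\varepsilon_\emptyset=\varepsilon/2$. Given $h_s$ and $\varepsilon_s$, put $v_s(p)=\inf_X(F_p+h_s)$. By (A1) there are points $x_{sk}$ and numbers $\beta_{sk}$, $k\in\mathbb N$, such that
$$0<\beta_{sk}\le2^{-|s|-1}\varepsilon_s,\qquad\lim_k\beta_{sk}=0,\tag{1}$$
$$\forall p\in P\quad\exists k:\qquad(F_p+h_s)(x_{sk})<v_s(p)+\beta_{sk}.\tag{2}$$
Define
$$h_{sk}=h_s+\varepsilon_s\rho(\cdot,x_{sk})-2\beta_{sk},\qquad\varepsilon_{sk}=\beta_{sk}/4 .$$

The function $h_{sk}-h_s$ is $\varepsilon_s$-small, and $\varepsilon_{sk}\le\varepsilon_s/8$. Therefore, along each infinite sequence $\sigma\in\mathbb N^{\mathbb N}$, the functions $h_s$ converge uniformly to a function $h_\sigma$. Moreover, $h_\sigma-h_s$ is $2\varepsilon_s$-small whenever $\sigma$ extends $s$. In particular every $h_\sigma$ is $\varepsilon$-small, and so is
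$$g:=\inf_{\sigma\in\mathbb N^{\mathbb N}}h_\sigma .$$

Fix $p$, and write $f=F_p$, $v_s=v_s(p)$ and $w=\inf_X(f+g)$. If $\sigma$ extends $sk$, then $|h_\sigma-h_{sk}|\le\beta_{sk}/2$. Hence
$$(f+h_\sigma)(x)\ge v_s+\varepsilon_s\rho(x,x_{sk})-\tfrac52\beta_{sk}\qquad\forall x\in X.\tag{3}$$
On the other hand, for the index $k$ given by (2),
$$(f+g)(x_{sk})\le(f+h_{sk})(x_{sk})+\tfrac12\beta_{sk}<v_s-\tfrac12\beta_{sk}.$$
It follows that
$$w<v_s\qquad\text{for every finite sequence }s.\tag{4}$$

Let $(z_n)$ be a minimizing sequence for $f+g$. Choose $\sigma_n\in\mathbb N^{\mathbb N}$ with $w_n:=(f+h_{\sigma_n})(z_n)\to w$. We construct infinite sets $\mathbb N=N_0\supset N_1\supset\cdots$ such that all $\sigma_n$ with $n\in N_j$ share their first $j$ entries.

Suppose that $N_j$ is given, with common initial segment $s$, and let $k_n$ be the next entry of $\sigma_n$. By (3) and (4),
$$\tfrac52\beta_{sk_n}\ge v_s-w_n\longrightarrow v_s-w>0\qquad(n\in N_j).$$
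By (1), the sequence $(k_n)_{n\in N_j}$ takes only finitely many values. So there are $k$ and an infinite set $N_{j+1}\subset N_j$ on which $k_n=k$ and $w_n\le v_s$. Using (3) and (1) again,
$$\rho(z_n,x_{sk})\le\frac{5\beta_{sk}}{2\varepsilon_s}\le5\cdot2^{-j-2}\qquad\forall n\in N_{j+1}.$$

A diagonal subsequence of $(z_n)$ is therefore Cauchy. It converges because $X$ is complete, and its limit minimizes $f+g$ because $f+g$ is lsc. $\square$

**Remark 4.1.** (a) A minimizer $u$ of $F_p+g$ satisfies $F_p(u)\le F_p(x)+\varepsilon d(x,u)$ for all $x$. So for a single function one recovers the weak form of Ekeland's principle.

(b) Each $h_\sigma$ is a series of the kind used by Borwein and Preiss [2]. Adding a null sequence of bonuses, so that only finitely many candidates compete, is a device from polyhedral renorming (see [4]). The proof combines the two by taking an infimum over all branches of a tree.

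(c) In contrast with [23, 24], we do not obtain unique minimizers, and this cannot be achieved for all parameters. Take $X=\{0,1\}$, $P=[-1,1]$, $F_p(x)=px$ and $\varepsilon\le1/2$. Both points are minimizers when $p=g(0)-g(1)$.

To prove converses, one test space is enough:
$$X_0=\{m+k4^{-m}: m,k\in\mathbb N,\ k\le m\}\subset\mathbb R .$$
It is closed and discrete, so it is complete and every function on it is continuous.

**Lemma 4.1.** *Let $\mathcal B=\{b_k:k\in\mathbb N\}\subset\mathbb R^P$ be lower bounded, and define $F:X_0\to\mathcal B$ by $F(m+k4^{-m})=b_k$. If $F$ satisfies the simultaneous principle, then $\mathcal B$ is null lower-separable.*

*Proof.* Let $g$ be given by the principle for some $\varepsilon>0$. Put $v=\inf\mathcal B$ and $\ell=\liminf_{x\to\infty}g(x)$. The diameter of $X_0\cap[m,m+1)$ tends to zero and $g$ is Lipschitz, so $\liminf_m g(m+k4^{-m})=\ell$ for each $k$. Hence $\inf(F_p+g)\le v(p)+\ell$ for all $p$.

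The numbers
$$\beta_x=\max\{\ell-g(x),0\}+\varepsilon/x,\qquad x\in X_0,$$
form a $3\varepsilon$-null family. If $x$ minimizes $F_p+g$, then $F(x)(p)\le v(p)+\ell-g(x)<v(p)+\beta_x$. $\square$

**Theorem 4.2** (CHARACTERIZATION OF THE VALUE SETS). *Let $\mathcal A\subset\mathbb R^P$ be nonempty and lower bounded, with $\mathcal A+\mathbb R_+\subset\mathcal A$. Suppose that every nonempty subset of $\mathcal A$ is lower-separable. The following statements are equivalent.*

*(a) Every nonempty subset of $\mathcal A$ is null lower-separable.*

*(b) The conclusion of Theorem 4.1 holds for every admissible mapping with values in $\mathcal A$ and every $\varepsilon>0$.*

*(c) Every mapping $F:X_0\to\mathcal A$ satisfies the simultaneous principle.*

*Proof.* If $F$ takes values in $\mathcal A$ and $h$ is bounded, then $F+h+\sup|h|$ takes values in $\mathcal A$. So (a) gives (A1), and (b) follows from Theorem 4.1. Clearly (b) implies (c). To deduce (a) from (c), apply Lemma 4.1 to a countable subset with the same infimum as the given set. $\square$

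**Corollary 4.1.** *Let $P$ be a separable metric space.*

*(a) The simultaneous principle holds for all admissible mappings whose values are $1$-Lipschitz functions on $P$ if and only if $P$ is null-coverable.*

*(b) It holds for all admissible mappings whose values form an equicontinuous set of functions on $P$ if and only if $P$ is Menger.*

*In the affirmative cases, all the perturbed problems can be made well-posed.*

*Proof.* Adding a constant $h(x)$ to each function $F(x)$ preserves Lipschitz constants and equicontinuity. So sufficiency follows from Proposition 3.1 and Theorem 4.1.

For necessity in (a), apply Lemma 4.1 to $b_k=d(\cdot,p_k)$, where $(p_k)$ is dense in $P$. The infimum is $0$, and Definition 3.1(b) gives the required covers.

For necessity in (b), let $(\mathcal U_m)$ be a sequence of open covers, which we may take to be countable. Let $V_{m,n}$ be the union of the first $n$ members of $\mathcal U_m$, and define
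$$\phi_{m,n}=\max\{0,\,1-n\,d(\cdot,P\setminus V_{m,n})\},\qquad b_n=\sum_m2^{-m}\phi_{m,n},$$
with $\phi_{m,n}=0$ if $V_{m,n}=P$. For fixed $m$, each point has a neighborhood on which all but finitely many $\phi_{m,n}$ vanish. Hence $(b_n)$ is equicontinuous and has infimum $0$.

By Lemma 4.1 there are indices $n_k$ and a $\frac12$-null sequence $(\beta_k)$ such that the sets $\{b_{n_k}<\beta_k\}$ cover $P$. Define $m(k)$ by $2^{-m(k)-1}<\beta_k\le2^{-m(k)}$. Then $\{b_{n_k}<\beta_k\}\subset V_{m(k),n_k}$. Each value of $m(k)$ occurs only finitely often, so $P$ is Menger. $\square$

**Remark 4.2.** A Polish space is Menger exactly when it is $\sigma$-compact [16], while some Menger sets of reals are not $\sigma$-compact [9]. Remark 3.1 shows that the conditions in (a) and (b) differ even for complete spaces.

## 5 A Bishop–Phelps lemma with a compact vertex

In Ekeland's principle the perturbation is a multiple of the distance to the solution. For convex families this form can be retained.

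Let $M$ be a nonempty closed convex subset of a Banach space $Z$, and let $F:M\to\mathbb R^P$. We say that $A\subset N$ *$\eta$-dominates* a set $N\subset M$ if for each $x\in N$ there is $a\in A$ with $F(a)\le F(x)+\eta$.

**Assumptions (A2)** Every $F_p$ is convex and lsc. For each $\eta>0$, every nonempty closed convex subset of $M$ has a finite $\eta$-dominating subset.

The second requirement holds if $F(M)$ is totally bounded in the uniform distance. It also holds if $P$ is finite and each $F_p$ is bounded below, by Dickson's lemma applied to the integer parts of $F_p/\eta$.

**Theorem 5.1** (BISHOP–PHELPS LEMMA WITH A COMPACT VERTEX). *Suppose that (A2) holds and that the finite set $A_0$ $\eta_0$-dominates $M$, where $\eta_0>0$. Let $\lambda>0$ and $\varepsilon>\eta_0/\lambda$. Then there is a nonempty compact convex set $K\subset M$ such that*

*(i) $d(u,\operatorname{co}A_0)\le\lambda$ for all $u\in K$;*

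*(ii) for each $x\in M$ there is $u\in K$ with $F(u)\le F(x)+\varepsilon\,d(x,K)$.*

*In particular, for every $\varepsilon>0$ some nonempty compact convex set $K\subset M$ satisfies (ii).*

*Proof.* Put $M_0=M$ and $t_m=2^{-m}\lambda$. Given a finite set $A_m$ that $\eta_m$-dominates $M_m$, define
$$C_m=\operatorname{co}A_m,\qquad M_{m+1}=\{x\in M_m:d(x,C_m)\le t_m\},\qquad L_m=2+\frac{\operatorname{diam}C_m}{t_m}.$$
Choose $\eta_{m+1}>0$ with
$$\frac{\eta_{m+1}}{t_{m+1}}L_0\cdots L_m\le2^{-m-1}\Big(\varepsilon-\frac{\eta_0}{\lambda}\Big).\tag{5}$$
The set $M_{m+1}$ is nonempty, closed and convex, so (A2) provides $A_{m+1}$.

Let $K=\bigcap_mM_m$. Since each $C_m$ is compact and $t_m\to0$, every sequence with $x_m\in M_m$ is totally bounded. It therefore has a subsequence converging to a point of $K$. Thus $K$ is nonempty, compact and convex, and it satisfies (i).

Given $x_0=x\in M$, we construct $x_m\in M_m$ such that
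$$F(x_{m+1})\le F(x_m)+\frac{\eta_m}{t_m}d(x_m,K),\qquad d(x_{m+1},K)\le L_m\,d(x_m,K).\tag{6}$$
Put $r=d(x_m,C_m)$. If $r\le t_m$, take $x_{m+1}=x_m$. Otherwise choose $a\in A_m$ with $F(a)\le F(x_m)+\eta_m$, and set
$$\tau=1-t_m/r,\qquad x_{m+1}=(1-\tau)x_m+\tau a .$$
Then $d(x_{m+1},C_m)\le(1-\tau)r=t_m$, so $x_{m+1}\in M_{m+1}$.

As $K\subset M_{m+1}$, we have $\tau r=r-t_m\le d(x_m,K)$, and hence $\tau\le d(x_m,K)/t_m$. Convexity gives $F(x_{m+1})\le F(x_m)+\tau\eta_m$, which proves the first inequality in (6). The second follows from
$$\|x_{m+1}-x_m\|\le\tau(r+\operatorname{diam}C_m)\le(L_m-1)\,d(x_m,K).$$

By (5) and (6), $F(x_m)\le F(x)+\varepsilon\,d(x,K)$ for all $m$. A subsequence of $(x_m)$ converges to some $u\in K$, and lower semicontinuity yields (ii). $\square$

By (ii), every minimizer of $F_p$ over $K$ minimizes $F_p+\varepsilon\,d(\cdot,K)$ over $M$. For linear functions this gives the following form of the Bishop–Phelps theorem.

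**Corollary 5.1.** *Let $M\subset Z$ be nonempty, closed, bounded and convex, let $\Lambda\subset Z^*$ be nonempty and norm compact, and let $\varepsilon>0$. There is a nonempty compact convex set $K\subset M$ with the following property. Whenever $\xi\in\Lambda$ attains its minimum over $K$ at $u$, some $\xi'\in Z^*$ with $\|\xi'-\xi\|\le\varepsilon$ attains its minimum over $M$ at $u$.*

*Proof.* By the Arzelà–Ascoli theorem, $F(x)=(\xi(x))_{\xi\in\Lambda}$ has totally bounded range, so Theorem 5.1 applies. For $\xi$ and $u$ as stated, $u$ minimizes $\xi+\varepsilon\|\cdot-u\|$ over $M$. The subdifferential sum rule gives $\xi'$. $\square$

**Remark 5.1.** (a) The passage from $x_m$ to $x_{m+1}$ is the argument behind Robinson's error bound under the Slater condition [22].

(b) The correspondence $\xi\mapsto\xi'$ cannot in general be linear. Indeed, the norm-attaining functionals on Read's space [20] contain no two-dimensional subspace [21].

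(c) Convexity cannot be dropped from Theorem 5.1. On $M=\mathbb R$ consider the three bounded functions
$$F_i(x)=\cos(x+2\pi i/3)-\arctan x,\qquad i=0,1,2 .$$
Suppose that a compact set $K$ satisfies (ii). Let $T=\max K$, and let $u_r\in K$ correspond to $x=T+r$, $r>0$. Adding the three inequalities gives $\arctan u_r\ge\arctan(T+r)-\varepsilon r$, so $u_r\to T$ as $r\to0$. Some $i$ has $F_i'(T)<-1/2$, and then $F_i(u_r)-F_i(T+r)\ge r/2$ for small $r$. Hence $\varepsilon\ge1/2$.

## 6 Vector and set-valued optimization problems

In this section $Y$ is a Banach space and $D\ne Y$ is a closed convex cone. Neither separability nor pointedness is assumed. We write $\Lambda=D^+\cap B_{Y^*}$.

**Theorem 6.1** (CHARACTERIZATION OF THE ORDER CONES). *The following statements are equivalent.*

*(a) $\Lambda$ is norm compact.*

*(b) Let $X$ be a complete metric space and let $F:X\to Y$ be bounded, with $\xi\circ F$ lsc for all $\xi\in D^+$. Then for each $\varepsilon>0$ there is an $\varepsilon$-small $g$ such that $\xi\circ F+g$ is well-posed for all $\xi\in D^+$.*

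*(c) Let $M$ be a nonempty closed bounded convex subset of a Banach space and let $F:M\to Y$ be bounded, with $\xi\circ F$ convex and lsc for all $\xi\in D^+$. Then for each $\varepsilon>0$ there is a compact convex set $K\subset M$ such that, for all $\xi\in\Lambda$, the function $\xi\circ F+\varepsilon\,d(\cdot,K)$ attains its infimum over $M$ at a point of $K$.*

*(d) Let $M\subset\ell_1$ be nonempty, closed, bounded and convex, and let $F:M\to Y$ be bounded, continuous and affine. Then for each $\varepsilon>0$ there is an $\varepsilon$-small $g$ such that $\xi\circ F+g$ attains its infimum for all $\xi\in\Lambda$.*

*Proof.* Assume (a). Then $P=D^+$ is $\sigma$-compact, and the functions $\xi\mapsto\xi(F(x))+h(x)$ have the common Lipschitz constant $\sup\|F\|$. So (b) follows from Proposition 3.1(a) and Theorem 4.1. Bounded subsets of $Y$ are totally bounded in $C(\Lambda)$, so (c) follows from Theorem 5.1. Each of (b) and (c) implies (d).

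It remains to disprove (d) when (a) fails. Take $\xi_n\in\Lambda$ and $y_n\in Y$ from Lemma 2.1.

*Step 1: the problem.* For a finite or infinite set $s=\{k_1<k_2<\cdots\}\subset\mathbb N$, let $a_s\in\ell_2$ have the value $2^{-i}$ at $k_i$ and $0$ elsewhere. Write $s|m=s\cap[1,m]$. For finite $s$ and infinite $\sigma=\{n_1<n_2<\cdots\}$ put
$$b_s=2\|a_s\|_2^2\,y_0-4\sum_{n\ge1}a_s(n)y_n,\qquad\xi_\sigma=\tfrac12\xi_0+\tfrac12\sum_{n\ge1}a_\sigma(n)\xi_n\in\Lambda .$$
The vectors $b_s$ form a bounded set, and for $s\subset[1,m]$,
$$\xi_\sigma(b_s)+\tfrac13=\|a_s-a_\sigma\|_2^2=\|a_s-a_{\sigma|m}\|_2^2+\sum_{j:\,n_j>m}4^{-j}.\tag{7}$$
The first term on the right is at least $4^{-m}$ unless $s=\sigma|m$.

Let $I=\{(m,s):m\in\mathbb N,\ s\subset\{1,\dots,m\}\}$. For a probability vector $\mu$ on $I$, put
$$J\mu=\Big(\big(\textstyle\sum_s\mu_{m,s}\big)_m,\ \big(4^{-m}\mu_{m,s}\big)_{(m,s)}\Big)\in\ell_1(\mathbb N\sqcup I).$$
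The set $M$ of all $J\mu$ consists of the nonnegative vectors $(t,\nu)$ with $\sum_mt_m=1$ and $t_m=4^m\sum_s\nu_{m,s}$ for all $m$. So $M$ is closed, bounded and convex. Define
$$F(J\mu)=\sum_{(m,s)\in I}\mu_{m,s}\,b_s .$$
This mapping is bounded and affine. It is continuous because coordinatewise convergence of probability vectors to a probability vector implies convergence in $\ell_1$.

Let $g$ be any $\frac1{13}$-small function on $M$. We shall find $\sigma$ such that $\xi_\sigma\circ F+g$ has no minimizer.

*Step 2: reduction to a simplex.* Let $T$ be the set of probability vectors on $\mathbb N$. For $s\subset\mathbb N$ and $t\in T$, let $x_s(t)=J\mu$, where $\mu$ puts mass $t_m$ on $(m,s|m)$ for each $m$. Define
$$g_s(t)=g(x_s(t)),\qquad H_n(t)=\sum_{m<n}t_m,\qquad\Psi_s=g_s+\sum_i4^{-i}H_{k_i},$$
where $s=\{k_1<k_2<\cdots\}$. Note that $0\le H_n(t)\uparrow1$. If $s$ and $s'$ agree on $[1,n)$, then $\|x_s(t)-x_{s'}(t)\|\le2\cdot4^{-n}$, and so
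$$|g_s-g_{s'}|\le4^{-n}.\tag{8}$$

Suppose that we move a mass $\theta>0$ from $(m,s)$, where $s\neq\sigma|m$, to $(m,\sigma|m)$. By (7), $\xi_\sigma\circ F$ decreases by at least $4^{-m}\theta$, while $g$ increases by at most $\frac2{13}4^{-m}\theta$. Thus every minimizer of $\xi_\sigma\circ F+g$ has the form $x_\sigma(t)$. The value at such a point is $\Psi_\sigma(t)-\frac13$. It is therefore enough to find $\sigma$ such that $\Psi_\sigma$ has no minimizer on $T$.

*Step 3: choice of $\sigma$.* Put $r_j=\sum_{i>j}4^{-i}=4^{-j}/3$. For a finite set $s$ with $j$ elements and $r\ge0$, define
$$V_s(r)=\lim_n\ \inf_T(\Psi_s+rH_n),\qquad\delta(s)=V_s(0)+\tfrac12r_j-V_s(r_j).$$
The limit exists by monotonicity, and $V_s$ is concave. Each $H_n$ vanishes somewhere on $T$, so $\delta(\emptyset)\ge\frac16-\frac2{13}>0$.

Suppose that $s=\{n_1<\dots<n_j\}$ has $\delta(s)>0$, and let $s'=s\cup\{n\}$ with $n$ large. By (8) and the monotonicity of $(H_n)$,
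$$\lim_{n\to\infty}V_{s'}(0)=V_s(r_j-r_{j+1}),\qquad V_{s'}(r_{j+1})\le V_s(r_j)+4^{-n}.$$
Since $r_{j+1}=r_j/4$, concavity gives
$$V_s(r_j)-V_s(r_j-r_{j+1})\le\tfrac14\big(V_s(r_j)-V_s(0)\big).$$
Hence $\liminf_n\delta(s')\ge\delta(s)/4$. Choose $n_{j+1}=n$ so large that $\delta(s')>0$ and $2\cdot4^{-n}\le\delta(s)$. This defines $\sigma=\{n_1<n_2<\cdots\}$.

For $s=\{n_1,\dots,n_j\}$ and $N>j$, (8) gives
$$\Psi_s+r_jH_{n_{j+1}}-4^{-n_{j+1}}\ \le\ \Psi_\sigma\ \le\ \Psi_s+r_jH_{n_N}+r_N+4^{-n_{j+1}}.$$
Suppose that $t$ minimizes $\Psi_\sigma$. Evaluate the left side at $t$, take the infimum of the right side, and let $N\to\infty$. We obtain
$$V_s(0)+r_jH_{n_{j+1}}(t)\le V_s(r_j)+2\cdot4^{-n_{j+1}}\le V_s(0)+\tfrac12r_j .$$
Thus $H_{n_{j+1}}(t)\le\frac12$ for every $j$, which contradicts $H_n(t)\to1$. $\square$

**Remark 6.1.** (a) Step 3 is modeled on the proof of James' weak compactness theorem [17, 18].

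(b) The affine mapping constructed above is continuous but not Lipschitz. We do not determine which cones work when only Lipschitz objectives are allowed.

(c) Condition (a) holds for every cone in finite dimensions. It also holds for the pointed solid cone $\{(t,z):t\ge\|Sz\|\}$ whenever $S$ is an injective compact operator between Banach spaces. If $D$ is normal, then $Y^*=D^+-D^+$ (see [11]), so by Baire's theorem (a) holds only if $\dim Y<\infty$. Thus normality, which helps to produce one minimal point in [8, Corollary 5.2], excludes statement (b) in every infinite-dimensional Banach space.

We now pass from linear scalarizations to minimal solutions. For $A,B\subset Y$ write $A\le_D^lB$ if $B\subset A+D$. For a set-valued mapping $G$ and $S\subset X$, put $G(S)=\bigcup_{x\in S}G(x)$. As in [8], $\operatorname{Min}(G,\le^l_D)$ is the set of points $u$ such that $G(x)\le^l_DG(u)$ implies $G(u)\le^l_DG(x)$.

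**Assumptions (A3)** $X$ is a complete metric space, $F:X\to2^Y\setminus\{\emptyset\}$, and $F(X)+D\ne Y$. The sets $F(x)+D$ and $\{z\in X:y\in F(z)+D\}$ are closed for all $x\in X$ and $y\in Y$.

**Theorem 6.2** (VARIATIONAL PRINCIPLE FOR THE UPPER IMAGE). *Let $e\in\operatorname{int}D$. The following statements are equivalent.*

*(a) $\Lambda$ is norm compact.*

*(b) Whenever (A3) holds and $\varepsilon>0$, there is an $\varepsilon$-small $g$ such that $G=F+ge$ satisfies*
$$\operatorname{cl}\big(G(X)+D\big)=G\big(\operatorname{Min}(G,\le_D^l)\big)+D .$$

*(c) For each bounded single-valued $F:X_0\to Y$ and each $\varepsilon>0$, there is an $\varepsilon$-small $g$ such that $(F+ge)(X_0)+D$ is closed.*

*Proof.* The set $\Lambda_e=\{\xi\in D^+:\xi(e)=1\}$ is a weak\* compact base of $D^+$. It is norm compact exactly when $\Lambda$ is. Put
$$\varphi(z)=\max_{\xi\in\Lambda_e}\xi(z)=\min\{t:z\in te-D\}.$$

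Under (A3), define $f_y(x)=\inf\{t:y+te\in F(x)+D\}$. Then $f_y<+\infty$ and $f_{y'}\le f_y+\varphi(y-y')$. Also $f_{y_0}\ge0$ if $y_0\notin F(X)+D$. Thus each $f_y$ is real-valued and bounded below. For any function $g$ and $G=F+ge$,
$$f_y(x)+g(x)\le t\iff y+te\in G(x)+D.\tag{9}$$
Taking $g=0$, we see that each $f_y$ is lsc.

(a)$\Rightarrow$(b). The functions $y\mapsto f_y(x)$ are $1$-Lipschitz for the pseudometric $\max_{\xi\in\Lambda_e}|\xi(y-y')|$. By (a), norm bounded sets are totally bounded for this pseudometric, so $Y$ is null-coverable for it. Proposition 3.1(a) and Theorem 4.1 give an $\varepsilon$-small $g$ such that every $f_y+g$ is well-posed.

Let $y\in\operatorname{cl}(G(X)+D)$. Then $y+te\in G(X)+D$ for all $t>0$, so $\inf(f_y+g)\le0$. Let $S$ be the nonempty compact set of minimizers of $f_y+g$. By (9),
$$G(u)\le_D^lG(x)\iff(f_z+g)(u)\le(f_z+g)(x)\quad\forall z\in Y .$$
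Hence the lower section $\{u:G(u)\le_D^lG(x)\}$ is closed, and it lies in $S$ when $x\in S$. By compactness every chain in $S$ has a lower bound in $S$. Zorn's lemma gives $u\in S\cap\operatorname{Min}(G,\le^l_D)$, and (9) gives $y\in G(u)+D$. The reverse inclusion is clear.

(b)$\Rightarrow$(c). A bounded single-valued mapping on $X_0$ satisfies (A3).

(c)$\Rightarrow$(a). If $G(X_0)+D$ is closed, then (9) shows that every $f_y+g$ attains its infimum. For single-valued $F$ we have $f_y(x)=\varphi(F(x)-y)$. So by Lemma 4.1, the set of functions $y\mapsto\varphi(z-y)$, $z\in C$, is null lower-separable for every nonempty bounded countable set $C\subset Y$.

Suppose that (a) fails, and apply Lemma 2.1 to $\Lambda_e$. With $a_s$ as in the proof of Theorem 6.1, put $z_s=-\sum_{n\ge1}a_s(n)y_n$ and $C=\{z_s:s\text{ finite}\}$. For an infinite set $\sigma=\{n_1<n_2<\cdots\}$, we have $\varphi(z_s-z_\sigma)\ge\xi_\infty(z_s-z_\sigma)=0$ and $z_{\sigma|m}\to z_\sigma$. The infimum of our functions at $y=z_\sigma$ is therefore $0$. Consequently there are finite sets $s_k$ and a $\frac12$-null sequence $(\beta_k)$ such that each infinite $\sigma$ satisfies $\varphi(z_{s_k}-z_\sigma)<\beta_k$ for some $k$.

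Choose $n_1<n_2<\cdots$ so that $n_j$ avoids the finitely many sets $s_k$ with $\beta_k>2^{-j-1}$. Given $k$, take $j\ge1$ with $2^{-j-1}<\beta_k\le2^{-j}$. Then
$$\varphi(z_{s_k}-z_\sigma)\ge\xi_{n_j}(z_{s_k}-z_\sigma)=2^{-j}\ge\beta_k,$$
a contradiction. $\square$

For single-valued $F$, statement (b) says that the perturbed upper image is closed and that each of its points is dominated by the value of a minimal solution.

Finally, the hypothesis on the cone can be exchanged for one on the values. This is the counterpart, for the simultaneous principle, of the complementarity noted in [8, Remark 5.3].

**Theorem 6.3.** *Let $A\subset Y$ be nonempty and weakly compact, and consider the following statements.*

*(a) $A$ is null-coverable in norm.*

*(b) For every complete metric space $X$, every weakly continuous $F:X\to A$, every bounded lsc $f:X\to\mathbb R$ and every $\varepsilon>0$, there is an $\varepsilon$-small $g$ such that $f+\xi\circ F+g$ is well-posed for all $\xi\in Y^*$.*

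*Then (a) implies (b). If $Y$ is a separable Hilbert space, the two statements are equivalent.*

*Proof.* The first assertion follows from Proposition 3.1(c) and Theorem 4.1.

For the converse, let $(z_k)$ be dense in $A$ and put $b_k(\xi)=\|z_k\|^2+\xi(z_k)$. By (b) and Lemma 4.1, the set $\{b_k:k\in\mathbb N\}$ is null lower-separable. For $y\in A$ and $\xi=-2\langle y,\cdot\rangle$,
$$b_k(\xi)-\inf_lb_l(\xi)=\|z_k-y\|^2 .$$
Hence, for each $\varepsilon>0$, the set $A$ is covered by balls whose squared radii form an $\varepsilon$-null family. This proves (a). $\square$

**Remark 6.2.** Theorem 6.3 applies to the set $A\subset\ell_2$ of Remark 3.1. In that case neither the set of values nor the set of weights is $\sigma$-compact in norm, and yet one perturbation makes every scalarization well-posed.
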